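\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Finite Termination for Bilevel Polynomial Optimization]
{An Algebraic Extension Method with Finite Termination for Bilevel Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an exchange method that solves every bilevel polynomial optimization problem exactly, by solving finitely many single-level polynomial optimization problems. Its cuts come from algebraic functions that interpolate the lower level minimizers found so far, and they are computed from linear equations. The number of loops has an explicit singly exponential bound, which depends only on the dimensions, the degree and the number of inequalities of the lower level problem. We need no KKT conditions, polynomial extensions, compactness or continuity of the value function. This strengthens the asymptotic convergence theorem of Nie, Wang, Ye and Zhong. Examples show that polynomial or rational extensions cannot guarantee finite termination, and that the exponent in our bound has the right order for the method.
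\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the bilevel problem
\begin{equation}\label{bop}
\left\{\begin{array}{rl}
F^*:=\inf\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\st & h_i(x,y)=0\ (i\in\mc{E}_1),\quad h_j(x,y)\ge 0\ (j\in\mc{I}_1),\\
& y\in S(x).
\end{array}\right.
\end{equation}
Here $S(x)$ consists of the global minimizers of the lower level problem
\[
(P_x)\qquad
\left\{\begin{array}{rl}
v(x):=\inf\limits_{z\in\re^p} & f(x,z)\\
\st & g_i(x,z)=0\ (i\in\mc{E}_2),\quad g_j(x,z)\ge 0\ (j\in\mc{I}_2).
\end{array}\right.
\]
All functions are real polynomials and the index sets are finite. Let $Z(x)$ be the feasible set of $(P_x)$, and let $\mc{U}$ be the set of pairs $(x,y)$ that satisfy the upper level constraints and $y\in Z(x)$. The feasible set of \eqref{bop} is
\[
\mc{F}=\{(x,y)\in\mc{U} : f(x,z)\ge f(x,y)\ \ \forall z\in Z(x)\}.
\]
As in \cite{NWYZ}, we suppose that $S(x)\neq\emptyset$ whenever $(x,y)\in\mc{U}$. Remark~\ref{rem:empty} shows that this costs no generality.

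Applications of bilevel optimization are surveyed in \cite{DZ}. The polynomial case is $\Sigma_2^p$-hard \cite{BLPV}. Semidefinite relaxation methods for it were introduced in \cite{JLLP,NWY}.

Nie, Wang, Ye and Zhong \cite{NWYZ} solve \eqref{bop} by the exchange technique of semi-infinite programming \cite{BF,Still}. They first relax $y\in S(x)$ to the Karush-Kuhn-Tucker (KKT) conditions. If the minimizer $(x^{(k)},y^{(k)})$ of the current relaxation is not in $\mc{F}$, they take $z^{(k)}\in S(x^{(k)})$ and add the cut
\begin{equation}\label{oldcut}
f(x,q^{(k)}(x,y))\ge f(x,y).
\end{equation}
The map $q^{(k)}$ is a \emph{polynomial extension}: it is polynomial, $q^{(k)}(x^{(k)},y^{(k)})=z^{(k)}$, and $q^{(k)}(x,y)\in Z(x)$ on $\mc{U}$. Their main theorem \cite[Theorem~3.6]{NWYZ} says that an accumulation point $(x^*,y^*,z^*)$ of the iterates gives a global minimizer of \eqref{bop}, provided that
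\begin{itemize}
\item the lower level KKT conditions hold, with rational multiplier expressions;
\item polynomial extensions exist and all subproblems have minimizers;
\item $v$ is continuous at $x^*$ and the maps $q^{(k)}$ are equicontinuous at $(x^*,y^*)$.
\end{itemize}
The complexity of the method and the case where the KKT conditions fail are left open there.

Later work treats linear lower level constraints \cite{NYZ} and generalized semi-infinite programs \cite{HN,HNZ}. Its general convergence theorems are again asymptotic, and they assume that extensions exist and have continuity properties. Rational extensions give finite termination for generic rational Nash equilibrium problems \cite{NTZ}. That argument relies on finiteness of the KKT set, which usually fails for bilevel problems, as \cite{NTZ} points out. The methods in \cite{MLB,DGM,KSG} terminate finitely up to a positive tolerance, and \cite{BLP} is exact for integer variables. Faster exchange methods for semi-infinite programs are given in \cite{SK,TJK}.

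Problem \eqref{bop} can also be solved by symbolic elimination of $z$, either all at once \cite{Ren,BPR} or one cell at a time \cite{BJ}, so its decidability is classical. The question here is whether an exchange method, with extensions computed from lower level solutions alone, can always reach an exact answer.

\subsection*{Contributions}

We show that it can. Let $d\ge1$ bound the total degrees of $f$ and the $g_j$, let $m:=|\mc{I}_2|$, and put
\begin{equation}\label{DN}
D:=2^m(2d+1)^p,\qquad N:=(D+1)^{3n+13}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that Algorithm~\ref{alg} stops within $N$ loops for every problem \eqref{bop}. It returns a global minimizer if there is one. Otherwise it reports infeasibility, or returns $F^*$ and reports that this value is not attained. None of the hypotheses listed above is needed. The bound does not depend on any coefficients or on the upper level functions. As in \cite{NWYZ}, the single-level subproblems are assumed to be solved exactly.

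The method replaces $q^{(k)}$ in \eqref{oldcut} by a finitely valued algebraic function. Its values need not lie in $Z(x)$, since the cut ignores those that do not. The pairs $(x^{(k)},z^{(k)})$ are stored in groups, and the $\ell$th group is interpolated with $\ell+1$ monomials. Each new pair joins the first group that can still be interpolated after it is added. A dimension count bounds the size of each group, and a deformation of $(P_x)$ bounds the number of groups. The deformation is used only in the proof.

A change of the cut is unavoidable. Proposition~\ref{prop:lower} gives problems covered by \cite[Theorem~3.6]{NWYZ} on which no choice of polynomial or rational extensions terminates. It also shows that the degree $d^{O(p)}$ and the loop count $d^{O(np)}$ that we obtain for $m=0$ have exponents of the right order.

Several ingredients are borrowed. Cuts that apply only where a stored point is lower level feasible appear in \cite{MLB,DGM}. We write algebraic functions in Kronecker's form, also known as the rational univariate representation \cite{Rou}. Deforming by high powers, taking leading coefficients and differentiating a product of linear forms are standard in real algebraic geometry \cite{Ren,BPR,HJ}. Counting counterexamples by the dimension of an interpolation space is done in \cite{Sharma} for program invariants. The ordered groups are inspired by the learning of nested differences \cite{HSW}. To the best of our knowledge, the grouping rule and the termination theorem are new.

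Section~\ref{sc:pre} collects background. Section~\ref{sc:gen} gives the algorithm and its convergence analysis. The polynomials needed there are constructed in Section~\ref{sc:con}. Section~\ref{sc:exm} contains examples and lower bounds, and Section~\ref{sc:end} concludes.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[s]:=\{1,\ldots,s\}$ and label the lower level constraints so that $\mc{E}_2\cup\mc{I}_2=[m_2]$. The letter $T$ is a scalar variable. For $\chi\in\re[x,T]$, we put $\chi':=\partial\chi/\partial T$. List the monomials in $(x,T)$ by nondecreasing degree, starting with $1,T$. For $\ell\ge1$, let
\[
V_\ell:=\text{the span of the first $\ell+1$ monomials},\qquad
c_\ell:=(1,\ell,\ldots,\ell^{p-1})\in\re^p.
\]
The number of monomials of degree at most $D$ is
\[
M:=\binom{n+1+D}{n+1}\le (D+1)^{n+1}.
\]

\subsection{Polynomial optimization}
To \emph{solve} a polynomial optimization problem means to decide its feasibility, find its infimum, and find a minimizer if one exists. This can be done exactly when the data are real algebraic numbers \cite{BPR}. If the constraints include a ball constraint on all variables, the values of the Moment-SOS relaxations converge to the minimum \cite{Las}. Our analysis does not depend on the solver.

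\subsection{Multiplication matrices}\label{ssc:mult}
We use two standard facts; see \cite[Chapters~2 and~4]{CLO}. Let $I\subseteq\cpx[z]$ be generated by $z_i^{b}-R_i(z)$, $i\in[p]$, where $\deg R_i<b$. First, these generators are a Gr\"obner basis, and the monomials $z^\alpha$ with all $\alpha_i<b$ are a basis of $\cpx[z]/I$. Second, if $A_i$ is the matrix of multiplication by $z_i$ on $\cpx[z]/I$, then
\begin{equation}\label{stick}
\det\Big(T\,\mathrm{Id}-\sum_{i=1}^p c_{(i)}A_i\Big)=\prod_{\zeta}\,(T-c^{\top}\zeta)
\end{equation}
for every vector $c=(c_{(1)},\ldots,c_{(p)})$. The product runs over the $b^p$ complex zeros of $I$, counted with multiplicity.

\section{General Bilevel Polynomial Optimization}\label{sc:gen}

This section defines the new cuts, states the algorithm and bounds its number of loops.

\subsection{Responses and algebraic extensions}

When $S(x)$ is infinite, we need a rule for breaking ties.

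\begin{defi}\label{def:resp}
A pair $(x,\bar z)$ with $\bar z\in Z(x)$ is a \emph{response} if, for some closed ball $B$ of positive radius centered at $\bar z$, the point $\bar z$ lexicographically minimizes
\[
\big(f(x,z),\ \|z\|^2,\ z_1,\ \ldots,\ z_p\big)
\]
over $z\in Z(x)\cap B$.
\end{defi}

Every strict local minimizer of $(P_x)$ gives a response. In particular, any point of $S(x)$ will do when $S(x)$ is finite. In general, a response with $\bar z\in S(x)$ is obtained by minimizing $\|z\|^2,z_1,\ldots,z_p$ in turn over the nonempty closed set $S(x)$.

\begin{defi}
Let $\chi\in\re[x,T]$ have positive degree in $T$, and let $a\in\re[x,T]^p$. The \emph{algebraic extension} given by $(\chi,a)$ is the set-valued map
\begin{equation}\label{def:q}
q(x):=\left\{\frac{a(x,\tau)}{\chi'(x,\tau)}\ :\ \tau\in\re,\ \chi(x,\tau)=0,\ \chi'(x,\tau)\ne0\right\}.
\end{equation}
Its \emph{cut} is the condition
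\begin{equation}\label{cut}
f(x,z)\ge f(x,y)\qquad\forall z\in q(x)\cap Z(x).
\end{equation}
\end{defi}

The set $q(x)$ is finite and may be empty. Every point of $\mc{F}$ satisfies \eqref{cut}, whatever $\chi$ and $a$ are. A rational map $a(x)/b(x)$ is the special case $\chi=b(x)T$. Proposition~\ref{prop:lift} below writes \eqref{cut} as explicit polynomial constraints with $(p+m_2+4)\deg_T\chi$ auxiliary variables.

\subsection{An algorithm for bilevel polynomial optimization}

The algorithm keeps sets $G_1,G_2,\ldots$ of loop indices, which we call \emph{groups}.

\begin{alg}\label{alg}
The input is the problem \eqref{bop}.
\begin{itemize}
\item[Step 0] Let $\mc{U}_0:=\mc{U}$ and $k:=0$. All groups are empty.

\item[Step 1] Solve the polynomial optimization problem
\[
(P_k)\qquad F_k^*:=\inf\{F(x,y):(x,y)\in\mc{U}_k\}.
\]
If it is infeasible, report that \eqref{bop} is infeasible and stop. If it has a minimizer, call it $(x^{(k)},y^{(k)})$ and go to Step~2. Otherwise, pick a real $\theta>F_k^*$ and consider the polynomial system in $(x,y,z,\xi)$
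\begin{equation}\label{test}
\begin{gathered}
(x,y)\in\mc{U}_k,\quad F(x,y)\le\theta,\quad z\in Z(x),\\
\xi^2\big(f(x,y)-f(x,z)\big)=1 .
\end{gathered}
\end{equation}
If it has no solution, report that $F^*=F_k^*$ is not attained and stop. If it has one, take $(x^{(k)},y^{(k)})$ from it.

\item[Step 2] Solve $(P_x)$ for $x=x^{(k)}$. If $y^{(k)}\in S(x^{(k)})$, output $(x^{(k)},y^{(k)})$ and stop. Otherwise, choose $z^{(k)}\in S(x^{(k)})$ such that $(x^{(k)},z^{(k)})$ is a response.

\item[Step 3] Find the smallest $\ell\ge1$ for which the linear system
\begin{equation}\label{interp}
\left\{\begin{array}{ll}
\chi(x^{(j)},\tau^{(j)})=0 & (j\in G_\ell\cup\{k\}),\\[2pt]
a(x^{(j)},\tau^{(j)})=\chi'(x^{(j)},\tau^{(j)})\,z^{(j)} & (j\in G_\ell\cup\{k\}),\\[2pt]
\chi'(x^{(k)},\tau^{(k)})=1
\end{array}\right.
\end{equation}
has a solution $(\chi,a)\in V_\ell^{p+1}$, where $\tau^{(j)}:=c_\ell^\top z^{(j)}$. Add $k$ to $G_\ell$. Let $(\chi^{(k)},a^{(k)})$ be any solution, and let $q^{(k)}$ be its algebraic extension.

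\item[Step 4] Let $\mc{U}_{k+1}$ be the set of points of $\mc{U}_k$ that satisfy the cut of $q^{(k)}$. Increase $k$ by one and return to Step~1.
\end{itemize}
\end{alg}

If $G_\ell$ is empty, then $\chi=T-\tau^{(k)}$, $a=z^{(k)}$ solves \eqref{interp}. So Step~3 always succeeds, with $\ell\le k+1$. This step does not use the polynomials $f$ and $g_j$. Since $z^{(k)}\in q^{(k)}(x^{(k)})\cap Z(x^{(k)})$, the new cut removes $(x^{(k)},y^{(k)})$.

\subsection{Convergence analysis}

We begin with the correctness of the stopping rules.

\begin{prop}\label{prop:correct}
Whenever Algorithm~\ref{alg} stops, its report is correct. A point output in Step~2 is a global minimizer of \eqref{bop}.
\end{prop}
\begin{proof}
All cuts hold on $\mc{F}$. Hence $\mc{F}\subseteq\mc{U}_k$ and $F_k^*\le F^*$, which justifies a report of infeasibility.

If \eqref{test} has no solution, then each point of $\mc{U}_k$ with $F\le\theta$ is in $\mc{F}$, so $F^*=F_k^*$. A minimizer of \eqref{bop} would then be a minimizer of $(P_k)$, which has none.

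A point output in Step~2 lies in $\mc{F}$, so it did not come from \eqref{test}. Therefore it minimizes $F$ over $\mc{U}_k\supseteq\mc{F}$.
\end{proof}

Next we count loops. Suppose that loop $k$ reaches Step~3. Then $z^{(k)}\in Z(x^{(k)})$ and $f(x^{(k)},z^{(k)})<f(x^{(k)},y^{(k)})$. Since $(x^{(k)},y^{(k)})$ satisfies all earlier cuts,
\begin{equation}\label{new}
z^{(k)}\notin q^{(j)}(x^{(k)})\qquad\text{for all } j<k .
\end{equation}
The next two lemmas use only \eqref{new}, the rule in Step~3, and the fact that the pairs $(x^{(k)},z^{(k)})$ are responses.

\begin{lemma}\label{lem:size}
The group $G_\ell$ never has more than $(p+1)(\ell+1)^2$ elements.
\end{lemma}
\begin{proof}
Let $k_1<k_2<\cdots$ be the indices added to $G_\ell$, and put $\pi_i:=(x^{(k_i)},c_\ell^\top z^{(k_i)})$. Let $W_i$ be the space of all $(\chi,a)\in V_\ell^{p+1}$ such that
\[
\chi(\pi_j)=0,\qquad a(\pi_j)=\chi'(\pi_j)\,z^{(k_j)}\qquad (j\le i).
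\]
Then $W_1\supseteq W_2\supseteq\cdots$, and $W_i$ contains the nonzero element $(\chi^{(k_i)},a^{(k_i)})$. So the chain has at most $(p+1)(\ell+1)$ distinct members.

Suppose that $W_i=W_j$ with $i<j$. Then $(\chi^{(k_i)},a^{(k_i)})\in W_j$. If $(\chi^{(k_i)})'(\pi_j)\neq0$, we get $z^{(k_j)}\in q^{(k_i)}(x^{(k_j)})$, contrary to \eqref{new}. Thus
\[
(\chi^{(k_i)})'(\pi_j)=0,\qquad (\chi^{(k_i)})'(\pi_i)=1 .
\]
By this triangular pattern, the polynomials $\chi^{(k_i)}$ that share one space $W_i$ are linearly independent. They lie in $V_\ell$, so there are at most $\ell+1$ of them.
\end{proof}

To bound the number of groups, we need an algebraic description of all responses. A single polynomial relation does not suffice, because it may vanish identically at special values of $x$. We use an ordered list of relations instead. Below, $c$ is a vector of $p$ variables.

\begin{prop}\label{prop:list}
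There are polynomials $H_1,\ldots,H_s\in\re[x,c,T]$, with $s\le M$ and with degree at most $D$ in $(x,T)$, such that the following hold for every $x\in\re^n$.
\begin{itemize}
\item[(i)] Some $H_r(x,\cdot,\cdot)$ is not the zero polynomial. Let $r(x)$ be the least such $r$.
\item[(ii)] $H_{r(x)}(x,c,T)$ is a product of $D$ complex linear forms in $(c,T)$.
\item[(iii)] If $(x,z)$ is a response, then $T-c^\top z$ divides $H_{r(x)}(x,c,T)$.
\end{itemize}
\end{prop}

The proof is in Subsection~\ref{ssc:list}. The algorithm never computes these polynomials.

\begin{lemma}\label{lem:number}
Step~3 always selects an index $\ell<L:=2pD^2M$.
\end{lemma}
\begin{proof}
Define the \emph{type} of a response $(x,z)$ to be $(r(x),\mu)\in[s]\times[D]$, where $\mu$ is the multiplicity of the factor $T-c^\top z$ in $H_{r(x)}(x,c,T)$. Number the types $1,\ldots,sD$ in lexicographic order.

Fix a type $(r,\mu)$, with number $t$. Put $K:=\partial^{\mu-1}H_r/\partial T^{\mu-1}$ and
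\[
\chi_\ell(x,T):=K(x,c_\ell,T),\qquad a_\ell(x,T):=-\nabla_cK(x,c_\ell,T).
\]
These have degree at most $D$, so $(\chi_\ell,a_\ell)\in V_\ell^{p+1}$ for all $\ell\ge M$.

Let $(x,z)$ be a response of type at least $t$, and write $\Lambda:=T-c^\top z$. Then
\[
H_r(x,c,T)=\Lambda^\mu R(c,T)
\]
for a polynomial $R$; if $r(x)>r$, then $R=0$. By the Leibniz rule, $K(x,c,T)-\mu!\,\Lambda R$ is divisible by $\Lambda^2$. Hence, at $\tau=c_\ell^\top z$,
\begin{equation}\label{kron}
\chi_\ell(x,\tau)=0,\qquad
\chi_\ell'(x,\tau)=\mu!\,R(c_\ell,c_\ell^\top z),\qquad
a_\ell(x,\tau)=\chi_\ell'(x,\tau)\,z .
\end{equation}

If the type is exactly $t$, then $R$ is a nonzero constant times $D-\mu$ linear forms, none proportional to $\Lambda$. Each of them becomes a nonzero linear form in $c$ when $T=c^\top z$. So $R(c_\ell,c_\ell^\top z)$ is a nonzero polynomial in $\ell$ of degree less than $pD$. Consequently, among any $pD$ consecutive values of $\ell$, at least one gives $\chi_\ell'(x,c_\ell^\top z)\ne0$.

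Put $\ell_t:=M+(t-1)pD$. We claim that, for $t=1,\ldots,sD+1$,
\begin{equation}\label{claim}
\text{every response placed in a group $G_\ell$ with $\ell\ge\ell_t$ has type at least $t$.}
\end{equation}
This is trivial for $t=1$. Assume it for some $t\le sD$. If it fails for $t+1$, then a response $(x^{(k)},z^{(k)})$ of type exactly $t$ is placed in a group of index at least $\ell_{t+1}$. Choose $\ell$ with
\[
\ell_t\le\ell<\ell_{t+1},\qquad \beta:=\chi_\ell'(x^{(k)},c_\ell^\top z^{(k)})\ne0 .
\]
By the induction hypothesis, all responses in $G_\ell$ have type at least $t$. By \eqref{kron}, the pair $\beta^{-1}(\chi_\ell,a_\ell)$ solves \eqref{interp} for this $\ell$ in loop $k$. This contradicts the choice of the smallest index in Step~3, and proves \eqref{claim}.

No response has type $sD+1$. So every selected index is less than $\ell_{sD+1}=M+spD^2\le L$.
\end{proof}

We can now prove the main result.

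\begin{theorem}\label{thm:main}
Let $D$ and $N$ be as in \eqref{DN}. For every problem \eqref{bop}, and for all choices made in its steps, Algorithm~\ref{alg} stops at a loop $k<N$. Moreover:
\begin{itemize}
\item[(a)] If \eqref{bop} has a global minimizer, the algorithm outputs one.
\item[(b)] If \eqref{bop} is infeasible, the algorithm reports this.
\item[(c)] Otherwise, it returns $F^*\in[-\infty,\infty)$ and reports that $F^*$ is not attained.
\end{itemize}
The polynomials $\chi^{(j)},a^{(j)}$ involve only the first $j+2$ monomials, and their degrees are at most $4pD^3$.
\end{theorem}
\begin{proof}
Each loop that does not stop adds one index to one group. By Lemmas~\ref{lem:size} and~\ref{lem:number}, the number of such loops is at most
\[
\sum_{\ell=1}^{L-1}(p+1)(\ell+1)^2<(p+1)L^3\le D^{10}M^3\le N .
\]
Here we used $p+1\le 2p\le 3^p\le D$. So the algorithm stops at a loop $k<N$. The three cases exclude one another, so (a)--(c) follow from Proposition~\ref{prop:correct}.

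In loop $j$, the selected index satisfies $\ell+1\le\min\{j+2,L\}$. The number of monomials of degree at most $4pD^3$ is
\[
M\prod_{i=1}^{n+1}\frac{4pD^3+i}{D+i}\ \ge\ M\,\frac{4pD^3}{2D}=L .
\]
This gives the last assertion.
\end{proof}

The auxiliary variables can make $(P_k)$ noncompact even if $\mc{U}$ is compact. The following variant has a ball constraint in every upper level relaxation, as the Moment-SOS hierarchy usually requires. It has no stopping test.

\begin{cor}\label{cor:ball}
For $\rho=1,2,\ldots$, minimize $F$ subject to the current constraints, with the vector of all original and auxiliary variables confined to the ball of radius $\rho$ about the origin. If this gives a minimizer outside $\mc{F}$, add a cut for it as in Steps~2--4. Then fewer than $N$ cuts are added in total. If $\mc{F}\ne\emptyset$, the computed points lie in $\mc{F}$ for all large $\rho$, and their values tend to $F^*$. If $F^*$ is attained, they are global minimizers of \eqref{bop} for all large $\rho$.
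\end{cor}
\begin{proof}
Property \eqref{new} still holds, so the count in Theorem~\ref{thm:main} applies. After the last cut, the constraints change only through $\rho$, and every computed point is in $\mc{F}$. Any fixed point of $\mc{F}$, together with suitable auxiliary variables, is feasible for all large $\rho$. The assertions follow.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} remains true if any further polynomial constraints valid on $\mc{F}$ are added in any loop. So the Lagrange multiplier expressions of \cite{NWYZ} and the cuts \eqref{oldcut} can be kept whenever they are available.
\end{remark}

\begin{remark}\label{rem:empty}
The assumption $S(x)\ne\emptyset$ can be removed. For parameters $(x,t)$, consider the lower level problem in $(z,\xi,\eta)\in\re^{p+2}$
\[
\left\{\begin{array}{rl}
\min & -\eta\\
\st & \eta^2=\eta,\quad \eta\big(\xi^2(t-f(x,z))-1\big)=0,\\
& \eta g_i(x,z)=0\ (i\in\mc{E}_2),\quad \eta g_j(x,z)\ge0\ (j\in\mc{I}_2).
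\end{array}\right.
\]
It always has a minimizer. The origin is a minimizer exactly when $f(x,z)\ge t$ for all $z\in Z(x)$. So \eqref{bop} is equivalent to a bilevel problem with this lower level and with upper level variables $(x,y,t)$. Its upper level constraints require that $(x,y)\in\mc{U}$, that $t=f(x,y)$, and that the lower level variable be zero. Theorem~\ref{thm:main} applies to it with $(n+p+1,p+2,d+3)$ in place of $(n,p,d)$. Taking $t=0$ instead gives finite termination for polynomial generalized semi-infinite programs with the constraint $f(x,z)\ge0$ for all $z\in Z(x)$.
\end{remark}

\section{Constructions of polynomials}\label{sc:con}

Two constructions remain: the polynomial form of the cut, and the list in Proposition~\ref{prop:list}.

\subsection{Polynomial constraints for the cuts}

Let $q$ be given by $(\chi,a)$, and let $\delta:=\deg_T\chi\ge1$. For each $i\in[\delta]$, introduce variables $u_i,w_i,\tau_i,\xi_i\in\re$, $\zeta_i\in\re^p$ and $\lambda_i\in\re^{m_2}$, with $\lambda_{ij}\ge0$ for $j\in\mc{I}_2$. Consider the system
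\begin{align}
&\chi(x,T)^2=\prod_{i=1}^{\delta}\big(u_i^2(T-\tau_i)^2+w_i^2\big) && (T=0,1,\ldots,2\delta),\label{l1}\\
&u_i\,\chi'(x,\tau_i)\big(\chi'(x,\tau_i)\zeta_i-a(x,\tau_i)\big)=0 && (i\in[\delta]),\label{l2}\\
&f(x,\zeta_i)-\sum_{j=1}^{m_2}\lambda_{ij}g_j(x,\zeta_i)+\xi_iw_i\ge f(x,y) && (i\in[\delta]).\label{l3}
\end{align}
Both sides of \eqref{l1} have degree at most $2\delta$ in $T$, so \eqref{l1} is an identity in $T$.

\begin{prop}\label{prop:lift}
A pair $(x,y)$ satisfies the cut \eqref{cut} if and only if \eqref{l1}--\eqref{l3} has a solution in the auxiliary variables.
\end{prop}
\begin{proof}
Suppose there is a solution, and let $z\in q(x)\cap Z(x)$ come from the simple root $\tau$. Then $\chi(x,\cdot)\ne0$, so no factor in \eqref{l1} is the zero polynomial. Some factor vanishes at $\tau$. For its index $i$, we have $w_i=0$, $u_i\ne0$ and $\tau_i=\tau$. Now \eqref{l2} gives $\zeta_i=z$. Since $z\in Z(x)$, the sum in \eqref{l3} is nonnegative. Hence $f(x,z)\ge f(x,y)$.

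Conversely, suppose \eqref{cut} holds. Factor
\[
\chi(x,T)=\kappa\prod_{i=1}^{\delta_0}\big(T-\tau_i-\sqrt{-1}\,w_i\big)
\]
with $\kappa,\tau_i,w_i$ real and $\delta_0\le\delta$. For the zero polynomial, take $\kappa=0$ and $\delta_0=0$. Set $u_i=1$ for $i\le\delta_0$, and $(u_i,w_i,\tau_i)=(0,1,0)$ for $i>\delta_0$. Then multiply $u_1$ and $w_1$ by $\kappa$. This gives \eqref{l1}.

Fix $i$. If $u_i\chi'(x,\tau_i)=0$, take $\zeta_i=y$, $\lambda_i=0$ and $\xi_i=0$. Otherwise, take $\zeta_i=a(x,\tau_i)/\chi'(x,\tau_i)$, so that \eqref{l2} holds. There are three cases for \eqref{l3}.
\begin{itemize}
\item If $w_i\ne0$, it holds for $\lambda_i=0$ and a suitable $\xi_i$.
\item If $w_i=0$ and $\zeta_i\notin Z(x)$, it holds once a violated constraint gets a multiplier of large absolute value and suitable sign.
\item If $w_i=0$ and $\zeta_i\in Z(x)$, then $\chi(x,\tau_i)=0$, so $\zeta_i\in q(x)$. By \eqref{cut}, it holds with $\lambda_i=0$.\qedhere
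\end{itemize}
\end{proof}

\subsection{Polynomials that describe the responses}\label{ssc:list}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
We deform $(P_x)$ into an unconstrained problem, encode its critical points by a determinant, and pass to a limit.

\emph{Step 1: the deformation.} Define
\begin{gather*}
\varphi_0:=\sum_{j\in\mc{E}_2}g_j^2+\sum_{j\in\mc{I}_2}\min\{g_j,0\}^2,\qquad
\varphi_1:=f,\qquad \varphi_2:=\|z\|^2,\\
\varphi_{2+i}:=z_i\quad(i\in[p]),\qquad
\varphi_{p+3}:=\frac{1}{2d+2}\sum_{i=1}^p z_i^{2d+2}.
\end{gather*}
For weights $\omega=(\omega_1,\ldots,\omega_{p+3})$, put
\[
\Phi_{p+3}:=\varphi_{p+3},\qquad
\Phi_i:=\omega_{i+1}\cdots\omega_{p+3}\,\varphi_i+\Phi_{i+1}\quad(0\le i\le p+2).
\]
For $J\subseteq\mc{I}_2$, let $\Phi^J$ be the polynomial obtained from $\Phi_0$ by replacing $\varphi_0$ with $\sum_{j\in\mc{E}_2\cup J}g_j^2$. The function $\Phi_0$ is continuously differentiable. At any real point, $\nabla_z\Phi_0=\nabla_z\Phi^J$ for $J=\{j\in\mc{I}_2:g_j(x,z)<0\}$.

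\emph{Step 2: the determinant.} We have
\[
\partial\Phi^J/\partial z_i=z_i^{2d+1}-R_{J,i}(x,z,\omega),
\]
where $R_{J,i}$ is a polynomial of degree at most $2d-1$ in $(x,z)$. So Subsection~\ref{ssc:mult} applies for each fixed $(x,\omega)$, with $b=2d+1$. The multiplication matrices $A_{J,i}$ are obtained by repeatedly replacing $z_j^{2d+1}$ with $R_{J,j}$. Their entries are therefore real polynomials in $(x,\omega)$.

These replacements do not raise the degree in $(x,z)$. So the coefficient of $z^\alpha$ in the reduction of $z_iz^\beta$ has degree at most $|\beta|+1-|\alpha|$ in $x$, and it is zero if this number is negative. Summing these bounds along a permutation shows that the determinant in \eqref{stick} has degree at most $(2d+1)^p$ in $(x,T)$. Thus
\begin{equation}\label{def:X}
X(x,\omega,c,T):=\prod_{J\subseteq\mc{I}_2}\det\Big(T\,\mathrm{Id}-\sum_{i=1}^pc_{(i)}A_{J,i}(x,\omega)\Big)
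\end{equation}
has degree at most $D$ in $(x,T)$. For fixed $(x,\omega)$, it is monic in $T$ and is a product of $D$ linear forms in $(c,T)$. By Step~1 and \eqref{stick},
\begin{equation}\label{crit}
\nabla_z\Phi_0(x,z,\omega)=0\quad\Longrightarrow\quad X(x,\omega,c,c^\top z)=0\ \text{ for all }c .
\end{equation}

\emph{Step 3: the list.} Expand $X=\sum_\gamma\omega^\gamma X_\gamma(x,c,T)$. Order the exponents $\gamma$ lexicographically, comparing $\gamma_1$ first. For $x\in\re^n$, let $\gamma(x)$ be the largest $\gamma$ with $X_\gamma(x,\cdot,\cdot)\ne0$. It exists because $X$ is monic in $T$. Let $\gamma^1>\cdots>\gamma^s$ be the values taken by $\gamma(x)$, and put $H_r:=X_{\gamma^r}$. Then (i) holds, and $H_{r(x)}=X_{\gamma(x)}$.

For each $r$, pick $\hat x^r$ with $\gamma(\hat x^r)=\gamma^r$. View $H_r$ as a polynomial in $(c,T)$, and pick a coefficient $b_r\in\re[x]$ with $b_r(\hat x^r)\ne0$. For $r'>r$ we have $b_r(\hat x^{r'})=0$. Hence $b_1,\ldots,b_s$ are linearly independent. Their degrees are at most $D$, so $s\le M$.

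\emph{Step 4: proof of (ii).} Fix $x$ and write $\gamma:=\gamma(x)$. Say that a property of $\omega$ holds \emph{eventually} if it holds whenever $\omega_{p+3}$ is large enough, then $\omega_{p+2}$ is large enough depending on $\omega_{p+3}$, and so on down to $\omega_1$. Finitely many such properties hold simultaneously for some positive $\omega$.

Let $\gamma'<\gamma$, and let $i$ be the first position where they differ. Then $\omega^{\gamma'-\gamma}$ does not involve $\omega_1,\ldots,\omega_{i-1}$, and it tends to zero as $\omega_i\to\infty$. So, for every $\epsilon>0$,
\begin{equation}\label{lead}
\|\omega^{-\gamma}X(x,\omega,\cdot,\cdot)-X_\gamma(x,\cdot,\cdot)\|<\epsilon\quad\text{eventually},
\end{equation}
where the norm is that of the coefficient vector. Thus $X_\gamma(x,\cdot,\cdot)$ is a nonzero limit of products of $D$ linear forms. Write each product as a scalar times $D$ forms of norm one, and pass to a subsequence along which these forms converge. The product of the limit forms is nonzero, so the scalars converge too. This proves (ii).

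\emph{Step 5: proof of (iii).} Let $(x,\bar z)$ be a response, with ball $B$ as in Definition~\ref{def:resp}. Put $B_0:=B$, and let $B_{i+1}$ be the set of minimizers of $\varphi_i(x,\cdot)$ on $B_i$. These sets are compact, $B_1=Z(x)\cap B$, and $B_{p+3}=\{\bar z\}$.

Let $O\subseteq B$ be an open ball of radius $\epsilon$ around $\bar z$. We show by downward induction on $i$ that, eventually, all minimizers of $\Phi_i$ on $B_i$ lie in $O$. This is clear for $i=p+3$. Now fix positive $\omega_{i+2},\ldots,\omega_{p+3}$ for which all minimizers of $\Phi_{i+1}$ on $B_{i+1}$ lie in $O$. The function $\Phi_{i+1}$ does not depend on $\omega_{i+1}$. If $z$ minimizes $\Phi_i$ on $B_i$ and $z'\in B_{i+1}$, then
\[
0\le\omega_{i+1}\cdots\omega_{p+3}\big(\varphi_i(z)-\varphi_i(z')\big)\le\Phi_{i+1}(z')-\Phi_{i+1}(z).
\]
The right side is bounded. So, as $\omega_{i+1}\to\infty$, every accumulation point of such minimizers $z$ lies in $B_{i+1}$ and minimizes $\Phi_{i+1}$ there. By compactness, all these minimizers lie in $O$ once $\omega_{i+1}$ is large. This completes the induction.

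For $i=0$, the minimizers are interior points of $B$, so they are critical points of $\Phi_0$. Let $\epsilon\to0$ and use \eqref{lead}. We get weights $\omega^\nu$ and corresponding critical points $z^\nu\to\bar z$ such that
\[
(\omega^\nu)^{-\gamma}X(x,\omega^\nu,\cdot,\cdot)\to X_\gamma(x,\cdot,\cdot).
\]
By \eqref{crit}, $X_\gamma(x,c,c^\top\bar z)=0$ for all $c$. This is (iii).
\end{proof}

\section{Examples}\label{sc:exm}

The first example shows the interpolation at work in a case where the method of \cite{NWYZ} does not apply.

\begin{exm}
Let $n=p=1$, let $F$ be any polynomial, and impose no upper level constraints. The lower level problem is
\[
\min_z\ z\qquad\st\quad (x^2+z^2-1)^2=0 .
\]
It has no KKT points. It has no polynomial or rational extensions either, since $\sqrt{1-x^2}$ is not rational.

Every $z^{(k)}$ chosen in Step~2 is negative, and $V_5$ is the space of all quadratics in $(x,T)$. The pair
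\[
(\chi,a)=\frac{1}{2z^{(k)}}\big(T^2+x^2-1,\ 2T^2\big)
\]
solves \eqref{interp} for $\ell=5$, so at most five groups are used. Suppose $G_5$ receives its fifth element in loop $k$. By \eqref{new}, the five responses are distinct points of the unit circle. The quadratics $\chi^{(k)}$ and $a^{(k)}-T(\chi^{(k)})'$ vanish at them, so both are multiples of $T^2+x^2-1$. Hence $q^{(k)}(x)=Z(x)$ for $|x|<1$, and $\mc{U}_{k+1}=\mc{F}$.
\end{exm}

The second example gives the lower bounds.

\begin{exm}\label{exm:lower}
Let $n,p,e\ge2$ be integers. Put $E:=e^{p-1}$, $\sigma:=x_2+\cdots+x_n$, and
\[
\psi(x,z):=(z_2^e-\sigma)^2+\sum_{i=3}^p(z_i^e-z_{i-1})^2,\qquad
f(x,z):=z_1^4+z_1^2\big(x_1+\psi(x,z)\big).
\]
With $Z(x)=\re^p$, consider
\begin{equation}\label{hard}
\left\{\begin{array}{rl}
\min & x_1\\
\st & x\in[-1,1]\times[1,2]^{n-1},\quad y=0,\quad y\in S(x).
\end{array}\right.
\end{equation}
For $\sigma>0$, the function $\psi(x,\cdot)$ has real zeros. So $v(x)=-\frac14\min\{x_1,0\}^2$, and this value is attained. Thus $0\in S(x)$ exactly when $x_1\ge0$, and $F^*=0$.

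The set $\mc{U}$ is compact, $v$ is continuous, and the lower level minimizers for $x_1<0$ are uniformly bounded. So \cite[Theorem~3.6]{NWYZ} applies with constant extensions. Since $\nabla_zf(x,0)=0$, the KKT conditions remove no point of $\mc{U}$.
\end{exm}

\begin{prop}\label{prop:lower}
For the problem \eqref{hard}, take finitely many algebraic extensions, each with $\deg_T\chi<E$. Then some point of $\mc{U}$ with $x_1<0$ satisfies all their cuts. Consequently:
\begin{itemize}
\item[(i)] The algorithm of \cite{NWYZ} does not terminate on \eqref{hard}, for any choice of polynomial or rational extensions.
\item[(ii)] Algorithm~\ref{alg} uses an extension of degree at least $E$, and it stops at a loop $k\ge\binom{n+E}{n+1}$.
\end{itemize}
\end{prop}
\begin{proof}
Write $\tilde x:=(x_2,\ldots,x_n)$. Take one of the extensions $q$, given by $(\chi,a)$ with $\delta:=\deg_T\chi<E$. The space $\re(x)[T]/(\chi)$ has dimension $\delta$ over $\re(x)$. So the $\delta+1$ elements $a_p^i(\chi')^{\delta-i}$, $0\le i\le\delta$, are linearly dependent in it. After clearing denominators, we get $Q_i\in\re[x]$, not all zero, with
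\[
\sum_{i=0}^\delta Q_i\,a_p^i\,(\chi')^{\delta-i}\in\chi\cdot\re[x,T].
\]
Let $Q(x,w)$ be $\sum_iQ_i(x)w^i$ divided by the largest power of $x_1$ that divides it. Then $Q(0,\tilde x,w)$ is a nonzero polynomial, and
\begin{equation}\label{Qvan}
Q(x,z_p)=0\qquad\text{whenever } x_1\ne0,\ z\in q(x).
\end{equation}

The polynomial $w^E-\sigma$ is linear in $x_2$ with coefficient $-1$, so it is irreducible. By Gauss's lemma it stays irreducible in $\re(\tilde x)[w]$. As $\delta<E$, it is coprime to $Q(0,\tilde x,w)$ in that ring. Hence the ideal these two polynomials generate in $\re[\tilde x,w]$ contains a nonzero $\Delta\in\re[\tilde x]$. Fix $\tilde x\in[1,2]^{n-1}$ at which the polynomials $\Delta$ of all the given extensions are nonzero.

Suppose that $(x,0)$ violates some cut for every $x_1\in[-1,0)$. Then one cut is violated along a sequence $x_1\uparrow0$. Along it, there are points $z\in q(x)$ with $f(x,z)<0$, which forces $\psi(x,z)<-x_1$. So $(z_2,\ldots,z_p)$ stays bounded, and a subsequence converges to a zero of $\psi$. The limit $w$ of $z_p$ satisfies $w^E=\sigma$. By \eqref{Qvan}, it also satisfies $Q(0,\tilde x,w)=0$. This contradicts $\Delta(\tilde x)\ne0$ and proves the first assertion.

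On $\mc{U}$ we have $y=0$, so a polynomial or rational extension is an algebraic extension with $\deg_T\chi=1<E$. All relaxations built from such extensions therefore have negative values. This proves (i).

If Algorithm~\ref{alg} stops at loop $k$, then $F_k^*=0$. So $\deg_T\chi^{(j)}\ge E$ for some $j<k$. There are $\binom{n+E}{n+1}$ monomials of degree less than $E$, and $\chi^{(j)}$ involves only the first $j+2$ monomials. Hence $k\ge j+1\ge\binom{n+E}{n+1}$.
\end{proof}

In Example~\ref{exm:lower}, we have $m=0$ and $d=2e+2$, so $D+1\le e^{4p}\le E^8$. If $E\ge(n+1)^2$, then
\[
\binom{n+E}{n+1}\ge\Big(\frac{E}{n+1}\Big)^{n+1}\ge (D+1)^{(n+1)/16}.
\]
For these problems, the degree bound and the loop bound in Theorem~\ref{thm:main} are thus attained up to absolute constant factors in the exponents.

\section{Conclusions and discussions}\label{sc:end}

Algebraic extensions fitted to earlier lower level solutions make the exchange method exact. It stops within $(2^m(2d+1)^p+1)^{3n+13}$ loops, without the regularity hypotheses of \cite[Theorem~3.6]{NWYZ}. In particular, it handles lower level problems with no KKT points. Polynomial and rational extensions cannot give such a guarantee.

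The theorem counts loops and assumes exact arithmetic. It does not improve the bit complexity of quantifier elimination, and it does not assert finite convergence of the Moment-SOS hierarchy for each $(P_k)$. The cuts also bring auxiliary variables, and we have not tested the method numerically. Rounding errors in $\chi$ and $a$ cannot make a cut invalid, since \eqref{cut} holds on $\mc{F}$ for all coefficients. They can, however, affect the solvability tests in Step~3. It would be useful to find a comparable loop bound when the responses are known only approximately.

\end{document}
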